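# $k$-Median Clustering via Sampled Balls: Differential Privacy for Every $k$ at Once in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private $k$-median algorithms for general metrics are built for one value of $k$, so trying several values divides the privacy budget among them. We show that this loss can be avoided. On a graph with $n$ vertices, $m$ edges and diameter $\Delta$, one $\epsilon$-differentially private run of our algorithm takes expected time $O(m\log^6 n)$ and releases $O(\log n)$ center sets. With high probability, for **every** $k$, one of these sets has at most $k$ centers and costs at most $(5+\eta)OPT_k+O(\epsilon^{-1}\Delta k\log(en/k))$, where $\eta>0$ is any fixed constant. The additive error matches the known lower bound for a single $k$. The result improves the bound $6OPT_k+O(\epsilon^{-1}\Delta k^2\log n\log\log n)$ of Fan, Li and Li. It also improves the later bound $O(1)OPT_k+O(\epsilon^{-1}\Delta k\log n)$ of Ghazi et al., which holds for one $k$ in polynomial time. The method is a local search that moves many centers per round, guided by a Poisson sample of balls around the demand points.

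## 1 Introduction

In private $k$-median clustering, a metric space $U$ with $n$ points is public and a demand set $D\subseteq U$ is sensitive. The task is to publish $k$ centers close to the demands without revealing who belongs to $D$. Guarantees take the form
$$cost(F)\le \alpha\, OPT_k+\zeta,$$
with multiplicative error $\alpha$ and additive error $\zeta$. Without privacy, single-swap local search attains $\alpha=5$ (Arya et al., 2004). Slower polynomial-time methods reach $1.95$ (Buhai et al., 2026) and, in a recent preprint, $1+2/e+\eta$ (OpenAI, 2026).

**Clustering with differential privacy.** Gupta et al. (2010) made local search private and proved the lower bound $\zeta=\Omega(\epsilon^{-1}\Delta k\log(n/k))$. Fan, Li and Li (2022) shortened the search with a private initialization on a hierarchically well-separated tree. Both algorithms pay for each swap separately, which makes $\zeta$ quadratic in $k$. Jones et al. (2021) obtained linear dependence on $k$ under approximate privacy, and Ghazi et al. (2024) did so under pure privacy. Both leave the multiplicative constant unspecified.

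**Running time and the choice of $k$.** None of these guarantees comes with a near-linear running time on graphs. Without privacy, Thorup (2005) obtains ratio $9+o(1)$ in $\tilde O(m)$ time, and Jiang et al. (2025) obtain a ratio of about $6$ in $m^{1+o(1)}$ time. The private algorithms above also need $k$ in advance. In Euclidean space, Dupré la Tour et al. (2024) handle many values of $k$ together, with constant ratio and polylogarithmic overhead in the additive error.

| | Privacy | $\alpha$ | $\zeta\epsilon/\Delta$ | Time | Values of $k$ |
|---|---|---|---|---|---|
| Gupta et al. | pure | $6$ | $k^2\log^2n$ | polynomial | one |
| Jones et al. | $(\epsilon,\delta)$ | $O(1)$ | $k\log n\log(1/\delta)$ | polynomial | one |
| Fan, Li and Li | pure | $6$ | $k^2\log n\log\log n$ | polynomial | one |
| Ghazi et al. | pure | $O(1)$ | $k\log n$ | polynomial | one |
| **Theorem 4.2** | pure | $5+\eta$ | $k\log(en/k)$ | $O(m\log^6n)$ | all |

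**The main contributions** are the following.

- We give a private near-linear-time step that removes a constant fraction of a solution's excess cost over $(5+\eta)OPT_k$. The step does not need to know $k$ (Theorem 3.9).
- By applying this step to a short list of solutions, we solve all $n$ clustering problems with one privacy budget and optimal additive error (Theorem 4.2).
- We derive a private ordering of the vertices in which every prefix is a constant-factor initialization with the same additive error (Appendix B).

Several ingredients come from earlier work. Our privacy argument is a Poisson version of the observation of Ghazi et al. that subsampling makes the repeated exponential mechanism of Gupta et al. purely private. Sampled graph searches are standard in influence maximization (Borgs et al., 2014; Cohen et al., 2014). Our comparison with an optimal solution adapts Gupta and Tangwongsan (2008). Inflating the costs in a greedy rule appears in Nikolakaki et al. (2021), and geometric privacy budgets appear in Fan, Li and Li.

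## 2 Background and Setup

### 2.1 Differential Privacy (DP)

**Definition 2.1.** An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for all events $S$ and all $D,D'$ that differ by inserting or deleting one point.

We use three standard facts (Dwork and Roth, 2014).

- Adding independent $Lap(1/\epsilon)$ noise to each coordinate of a vector with $\ell_1$-sensitivity at most $1$ is $\epsilon$-DP.
- Selecting among $N$ options with probability proportional to $e^{-\epsilon\cdot\mathrm{loss}/2}$ is $\epsilon$-DP when the loss has sensitivity at most $1$. The selected loss exceeds the minimum by more than $2(\ln N+t)/\epsilon$ with probability at most $e^{-t}$.
- An adaptive composition is $\epsilon$-DP if its budgets sum to at most $\epsilon$ on every execution, since likelihood ratios multiply.

### 2.2 Metric $k$-Median Clustering

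The public input is a connected undirected graph on $U$ with $n\ge2$ vertices, $m$ edges and positive edge lengths. Its shortest-path metric is $\rho$. An arbitrary finite metric is the case of a complete graph.

**Definition 2.2.** For private $D\subseteq U$, let $cost(F)=\sum_{x\in D}\rho(x,F)$ and $OPT_k=\min_{F\subseteq U,|F|=k}cost(F)$.

One run of Dijkstra's algorithm gives a number in $[\Delta,2\Delta]$. We divide by it, so that all distances are at most $1$, and we set $\rho(x,\emptyset)=1$. We assume exact real arithmetic and sampling. Privacy concerns the output, not the running time.

Fix constants $\eta,a>0$, and let $0<\epsilon\le n$. Choose $\gamma\le1/100$ to be a sufficiently small multiple of $\eta$, with $1/\gamma$ an integer. For a sufficiently large constant $K_0=K_0(\gamma,a)$, put
$$\lambda=K_0\ln(en),\qquad \tau=\lambda^2/\gamma^6,\qquad \Lambda_k=k\ln(en/k)+\lambda\sqrt k .$$
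Then $\Lambda_k$ increases on $1\le k\le n$, and $\Lambda_k\ge k+\lambda$. Also $\Lambda_k=O(k\log(en/k))$, because $\ln(en)\le(1+\ln k)\ln(en/k)\le2\sqrt k\ln(en/k)$.

### 2.3 Poisson Samples

For a Poisson process $X$ with finite intensity measure $\nu$, write $X(h)=\sum_{b\in X}h(b)$ and $\nu(h)=\int h\,d\nu$. For bounded $h$ and nonnegative $\varphi$,
$$\mathbb E\,e^{X(h)}=e^{\nu(e^h-1)},\qquad \mathbb E\sum_{b\in X}\varphi(b,X)=\int\mathbb E\,\varphi(b,X+b)\,d\nu(b).\tag{1}$$
The second identity is the Mecke equation (Last and Penrose, 2017).

## 3 Batch Local Search via Sampled Balls

Throughout this section, $F$ is a public center set, $s=|F|$ and $c=cost(F)$. For $x\in U$, let $f(x)$ be a nearest center, with ties broken publicly, and let $d_x=\rho(x,F)$. The *cell* of $f\in F$ is $V_f=\{x:f(x)=f\}$, and its *separation* is $\sigma_f=\rho(f,F\setminus\{f\})$.

### 3.1 Classes, Balls and Passes

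**Classes.** When many centers move together, their demands need fallback centers that stay in place. Join each center to a nearest other center, if there is one. Every subgraph of this graph has at most as many edges as vertices, so it can be properly $3$-colored in linear time. Give each center an independent uniform tag in $\{1,\dots,1/\gamma\}$. The pairs (color, tag) partition $F$ into at most $3/\gamma$ *classes*.

If $R$ is the class of $f(x)$, define
$$\delta_x=\rho(x,F\setminus R)-d_x,\qquad e_x=\rho(x,F\setminus R)-\rho(x,F\setminus\{f(x)\}).$$
Let $W=\sum_{x\in D}e_x$, $c_f=\sum_{x\in D\cap V_f}d_x$ and $z_f=\sum_{x\in D\cap V_f}\delta_x$. Thus $z_f$ bounds the cost of removing $f$, even if the rest of its class is removed too. Write $z(M)=\sum_{f\in M}z_f$.

**Lemma 3.1.** *Every $x$ satisfies $\delta_x\le\sigma_{f(x)}$, and $\mathbb E\,W\le2\gamma c$.*

**Balls.** A *ball* is a pair $(x,r)$ with $x\in U$ and $0\le r<d_x$. A vertex $v$ *hits* it if $\rho(x,v)\le r$. Let $\Omega$ be the set of balls. Let $\mu$ be the sum, over $x\in D$, of Lebesgue measure on $\{x\}\times[0,d_x)$. Then $\mu(\Omega)=c$, and the gain from inserting a set $A$ is
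$$g(A):=c-cost(F\cup A)=\mu\{\text{balls hit by }A\}.$$
We write $\mu_Y$ for the restriction of $\mu$ to $Y\subseteq\Omega$.

**Definition 3.1 (Pass).** A *pass* has a region $Y\subseteq\Omega$, a rate $q>0$ and a fixed number of steps. Each option $v$ at step $t$ has a fixed weight $\pi_t(v)>0$, a fixed penalty $P_t(v)$ and a reward function $h_{t,v}:\Omega\to[0,2]$. Rewards may depend on earlier choices. Of these data, only the penalties may depend on $D$. Every outcome $\omega=(v_1,v_2,\dots)$ must satisfy $h_\omega:=\sum_th_{t,v_t}\le2$.

The pass draws one fresh Poisson process $X$ of intensity $q\mu_Y$. At step $t$ it chooses $v$ with probability
$$Z_t^{-1}\,\pi_t(v)\exp\big(\gamma[X(h_{t,v})-qP_t(v)]\big),$$
where $Z_t$ is the normalizer. It releases only $\omega$. Put $P(\omega)=\sum_tP_t(v_t)$ and $\Pi=\prod_t\sum_v\pi_t(v)$.

**Lemma 3.2 (Privacy of a pass).** *Suppose that inserting a demand changes the penalties of at most one step, raising each by an amount in $[0,2]$. Then the pass is $2q$-DP.*

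**Lemma 3.3 (Utility of a pass).** *Fix $h^*:\Omega\to[0,2]$, $\theta\in(0,1]$ and numbers $P^*,\kappa$. Suppose that for all $X$ and $\omega$,*
$$\sum_t\ln Z_t\ge\gamma\theta\,[X(h^*)-qP^*]-\gamma^2X(h_\omega)-\kappa .$$
*Then there is a random variable $\xi\ge0$ with $\mathbb E\,e^\xi\le3$ such that*
$$(1+4\gamma)\mu_Y(h_\omega)-P(\omega)\ge\theta\,[(1-\gamma)\mu_Y(h^*)-P^*]-\frac{\kappa+\ln\Pi+2\xi}{\gamma q}.$$

### 3.2 The Improvement Algorithm

The algorithm has a privacy parameter $\epsilon_0$ and uses two kinds of passes.

**Greedy pass.** At each step, every vertex is an option, with weight $1/n$ and penalty $0$. The reward of $v$ is the indicator of the balls hit by $v$ and by no earlier choice of the pass.

**Sweep.** For a subset $R'$ of a class, $\mathrm{Sweep}(R',Y,q)$ has one step for each $f\in R'$. This step chooses a replacement $v_f\in V_f$. The option $f$ has weight $1$. Every other option has weight $w$, where $w=s/n$ if $q=\epsilon_0$ and $w=1/n$ otherwise. The penalty of $v\in V_f$ is $(1+4\gamma)L(v)$, where
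$$L(v)=\sum_{x\in D\cap V_f}\min\{d_v,\delta_x\}.$$
The reward of $v$ is the greedy reward plus a *bonus*. The bonus is the indicator of the balls $(x,r)$ hit by $v$ with $x\in V_f$ and $r\ge d_x-\delta_x$.

The function $L$ overestimates the harm of moving a center, and the bonus refunds part of the excess. This lets us evaluate a swap without searching beyond distance $d_x$ from any demand $x$.

**Lemma 3.4.** *Let $R$ be a class, let $\omega=(v_f)_{f\in R}$ with $v_f\in V_f$, and let $h_\omega$ be its total sweep reward. Replacing every $f\in R$ by $v_f$ lowers the cost by at least $\mu(h_\omega)-\sum_{f\in R}L(v_f)$.*

Let $Y^f=\{(x,r)\in\Omega:\rho(x,f)\le\sigma_f/4\}$. To *pad* a set is to add unused vertices in a fixed public order.

> **Algorithm 1: $\mathrm{Improve}(F,\epsilon_0)$**
>
> 1. Draw $\lceil2\lambda\rceil$ independent partitions into classes. Select one with probability proportional to $\exp(-\frac{\epsilon_0}2\sum_{x\in D}\delta_x)$.
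> 2. For each $f\in F$, set $\hat c_f=\max\{1/\epsilon_0,\ c_f+Lap(1/\epsilon_0)\}$ and $\hat z_f=z_f+Lap(1/\epsilon_0)$. Let $\hat c=\sum_f\hat c_f$.
> 3. Let $q_i=\min\{\epsilon_0,\tau2^i/\hat c\}$, and let $I$ be the least $i\ge0$ with $q_i=\epsilon_0$ or $2^i>n$. For $i=0,\dots,I$, run a greedy pass at rate $q_i$ on the region $Y_i$ of balls not hit in earlier greedy passes. The pass has $2^i$ steps if $i<I$, and $n$ steps if $i=I$. Let $A_j$ be the set of the first $j$ choices overall.
> 4. Form the following candidates, where $j$ ranges over $1,3,7,15,\dots$ and $R$ over the classes.
>    - (a) $F$ itself, and $F\cup A_j$ padded to size $s+j$, for $j\le n-s$.
>    - (b) For $j\le|R|$: remove the $j$ centers of $R$ with smallest $\hat z_f$, insert $A_j$, and pad to size $s$.
>    - (c) For $i\le I$ with $2^i\le s$: replace $R$ by the outcome of $\mathrm{Sweep}(R,Y_i,q_i)$.
>    - (d) Replace every $f\in R$ by the outcome of $\mathrm{Sweep}(\{f\},Y^f,\min\{\epsilon_0,\tau/\hat c_f\})$.
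> 5. Output each candidate $F'$ with the *label* $u(F')=cost(F')+Lap(\sqrt{|F'|}/\epsilon_0)+2\Lambda_{|F'|}/\epsilon_0$.

**Proposition 3.5 (Complexity).** *For all $F$, $D$ and $\epsilon_0$, Algorithm 1 takes expected time $O(m\log^4n)$.*

### 3.3 Approximation Error of One Improvement

Fix any $k$ with $s\le k\le n$ and an optimal set $O$ of $k$ centers. Let $o(x)\in O$ serve the demand $x$. Put $d^*_x=\rho(x,O)$ and $a_x=(d_x-d_x^*)^+$.

Call $f\in F$ *empty*, *matched* or *crowded* if $V_f$ contains zero, one or several points of $O$, respectively. Let $F^0$ be the set of empty centers, and let $S$ be the set of points of $O$ in crowded cells. For matched $f$, let $o_f$ be the point of $O\cap V_f$, and define
$$D_f=\{x\in D:o(x)=o_f\},\qquad H_f=\sum_{x\in D_f}a_x+\sum_{x\in D_f\cap V_f}\min\{a_x,\delta_x\},\qquad L_f=L(o_f).$$

**Lemma 3.6 (Decomposition).**
$$c-5OPT_k-2W\le\big[g(S)-2z(F^0)\big]+\sum_{f\text{ matched}}(H_f-L_f).$$

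Let $\Gamma\ge0$ be the largest decrease in cost among the candidates of size at most $k$. Put
$$\mathcal E=\Lambda_k/\epsilon_0,\qquad \Psi=\Gamma/\gamma+\gamma^2c+\mathcal E/\gamma^2 .$$
The next three statements hold except with probability $O(ne^{-\lambda}/\gamma)$. In them and in their proofs, $O(\cdot)$ hides only absolute constants.

**Lemma 3.7 (Insertions and exchanges).** $g(S)-2z(F^0)\le6\gamma c+O(\Psi/\gamma)$.

**Lemma 3.8 (Sweeps).** $\sum_{f\text{ matched}}(H_f-L_f)\le20\gamma c+O(\Psi/\gamma)$.

Together, these lemmas show that some candidate makes progress.

**Theorem 3.9 (One improvement).** *There is $\alpha=5+O(\gamma)$, depending only on $\gamma$, such that some candidate $F'$ with $|F'|\le k$ satisfies*
$$cost(F')\le(1-\gamma^3)\,cost(F)+\gamma^3\alpha\,OPT_k+\mathcal E/\gamma .$$

## 4 Clustering for Every $k$ with Differential Privacy

Among solutions of nearly equal cost, only the smallest needs to be kept. A list of $O(\log n)$ solutions can therefore serve every $k$. Expensive solutions tolerate more noise, so they receive smaller budgets. Early rounds also receive smaller budgets, because later rounds contract their errors.

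> **Algorithm 2: Private $k$-median for every $k$**
>
> 1. Let $\mathcal F$ contain one fixed singleton, with label $\bar u=n+\Lambda_1/\epsilon$. Let $T=\lceil4\gamma^{-3}\ln n\rceil$.
> 2. For $t=1,\dots,T$:
>    - Set $\epsilon_t=\gamma^{10}\epsilon\, e^{-\gamma^3(T-t)/8}$, and let $u_{\min}$ be the least label in $\mathcal F$.
>    - For each $F\in\mathcal F$, run $\mathrm{Improve}\big(F,\epsilon_t\sqrt{u_{\min}/u(F)}\big)$.
>    - Pool $\mathcal F$ with all labeled candidates, and discard those with labels outside $[1/\epsilon,\bar u]$.
>    - Group the pool by $\lfloor\log_{1+\gamma^4}(\epsilon\, u(F))\rfloor$. The new $\mathcal F$ consists of one smallest set from each group, with its label.
> 3. Output $\mathcal F$ and its labels.

The list always contains a singleton. For each $k$, let $F_k$ be a member of least label among those of size at most $k$, and let $u_k$ be its label.

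**Theorem 4.1.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* We first count the budget of Algorithm 1 in units of $\epsilon_0$.

- Steps 1 and 2 cost $1$ each, since $d_x+\delta_x\le1$.
- We always have $\sum_{i\le I}q_i\le3\epsilon_0$. By Lemma 3.2, step 3 costs at most $6$ and step 4(c) at most $18/\gamma$.
- In step 4(d), a demand $x$ affects only the sweep of $f(x)$, so the cost is at most $2$.
- Each class gives at most $2\log_2s+3\le4\sqrt s$ candidates, all of size $s$. Step 5 therefore costs at most $1+12/\gamma+\sum_{i\ge1}2^{-i/2}$.

Hence Algorithm 1 is $(31\epsilon_0/\gamma)$-DP. The labels in $\mathcal F$ lie in distinct groups, so
$$\sum_{F\in\mathcal F}\sqrt{u_{\min}/u(F)}\le1+\sum_{i\ge0}(1+\gamma^4)^{-i/2}\le4/\gamma^4 .$$
Also $\sum_t\epsilon_t\le9\gamma^7\epsilon$. The total budget is at most $31\cdot4\cdot9\,\gamma^2\epsilon<\epsilon$. ∎

**Theorem 4.2 (Main theorem).** *Algorithm 2 runs in expected time $O(m\log^6n)$ and outputs $O(\log n)$ sets. With probability at least $1-n^{-a}$, simultaneously for all $1\le k\le n$ and in the original units of length,*
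$$cost(F_k)\le u_k\le(5+\eta)\,OPT_k+O\big(\epsilon^{-1}\Delta\,k\log(en/k)\big).$$
*The hidden constants depend only on $\eta$ and $a$.*

Compared with Theorem 4.3 of Fan, Li and Li, the ratio falls from $6$ to $5+\eta$ and the additive error falls by a factor $\Omega(k\log\log n)$. The labels also estimate the whole curve $k\mapsto OPT_k$, so $k$ can be chosen after the release at no further privacy cost.

**Remark 4.1.** Gupta et al. (2010, Theorem 4.5) show that every $\epsilon$-DP algorithm incurs additive error $\Omega(\epsilon^{-1}\Delta k\log(n/k))$ on some input, already for one $k$. Their construction applies, for example, when $n/k$ is large and $\sqrt{k/n}\le\epsilon\le1$. It has $OPT_k=0$, or arbitrarily small $OPT_k$ once coincident points are separated. Our additive error is thus optimal in this range, whatever ratio and running time are allowed.

## 5 Conclusion

One private near-linear-time computation solves graph $k$-median for every $k$, with ratio $5+\eta$ and optimal additive error. The contribution is theoretical: the dependence on $1/\eta$ is a polynomial of high degree, and we report no experiments. The ratio is that of single-swap local search, and it does not match the best non-private polynomial-time ratios.

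## References

- Arya, Garg, Khandekar, Meyerson, Munagala, Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
- Borgs, Brautbar, Chayes, Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.
- Buhai et al. A better-than-2 approximation for $k$-median, Part I. arXiv:2610.18144, 2026.
- Chrobak, Kenyon, Noga, Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- Cohen, Delling, Pajor, Werneck. Distance-based influence in networks: computation and maximization. arXiv:1410.6976, 2014.
- Dupré la Tour, Henzinger, Saulpic. Making old things new: a unified algorithm for differentially private clustering. *ICML*, 2024.
- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Fan, Li, Li. $k$-median clustering via metric embedding: towards better initialization with differential privacy. arXiv:2206.12895, 2022.
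- Ghazi, Kamath, Kumar, Manurangsi, Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- Gupta, Ligett, McSherry, Roth, Talwar. Differentially private combinatorial optimization. *SODA*, 2010; arXiv:0903.4510.
- Gupta, Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
- Jiang, Jin, Lou, Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.
- Jones, Nguyen, Nguyen. Differentially private clustering via maximum coverage. *AAAI*, 2021.
- Last, Penrose. *Lectures on the Poisson Process*. 2017.
- Lin, Nagarajan, Rajaraman, Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.
- Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Inf. Process. Lett.*, 1988.
- Nikolakaki, Ene, Terzi. An efficient framework for balancing submodularity and cost. *KDD*, 2021.
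- OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
- Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM J. Comput.*, 2005.

## A Proofs

### A.1 Proof of Lemma 3.1

If $s=1$, then $\sigma_f=1$ and $e_x=0$, so both claims hold. Otherwise let $f=f(x)$. The nearest other center joined to $f$ has a different color, so $\rho(x,F\setminus R)\le d_x+\sigma_f$. This proves the first claim.

Since $\rho(x,F\setminus\{f\})\ge\sigma_f-d_x$, we get $e_x\le2d_x$. Moreover, $e_x=0$ unless a fixed second-nearest center of $x$ has the same tag as $f$. This has probability $\gamma$. ∎

### A.2 Proof of Lemma 3.2

With $\pi(\omega)=\prod_t\pi_t(v_t)$, we have
$$\Pr[\omega\mid X]=\pi(\omega)\,e^{\gamma[X(h_\omega)-qP(\omega)]}\Big/\prod_tZ_t .\tag{2}$$
Adding a ball $b$ multiplies the numerator by at most $e^{2\gamma}$ and decreases no $Z_t$. Thus
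$$\Pr[\omega\mid X+b]\le e^{2\gamma}\Pr[\omega\mid X].\tag{3}$$

Now insert a demand, first keeping the penalties fixed. The sample gains an independent Poisson number $N$ of balls, with mean at most $q$. So $\Pr[\omega]$ is multiplied by at least $\Pr[N=0]\ge e^{-q}$. By (3), it is multiplied by at most $\mathbb E\,e^{2\gamma N}\le e^{q(e^{2\gamma}-1)}\le e^q$.

Updating the penalties then multiplies the numerator of (2), and one normalizer, by factors in $[e^{-2\gamma q},1]$. The total privacy loss is at most $q+2\gamma q\le2q$. ∎

### A.3 Proof of Lemma 3.3

Define
$$\xi_1=\sum_t\ln Z_t-\ln\Pi+\gamma^2X(h_\omega)-\gamma q\,[(1+4\gamma)\mu_Y(h_\omega)-P(\omega)],$$
$$\xi_2=\gamma(1-\gamma)q\mu_Y(h^*)-\gamma X(h^*).$$
For $y\in[0,2]$ we have $e^{(\gamma+\gamma^2)y}-1\le\gamma(1+4\gamma)y$. By (2) and (1),
$$\mathbb E\,e^{\xi_1}=\sum_\omega\frac{\pi(\omega)}\Pi\,e^{-\gamma(1+4\gamma)q\mu_Y(h_\omega)}\,\mathbb E\,e^{(\gamma+\gamma^2)X(h_\omega)}\le1 .$$
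Similarly, $1-e^{-\gamma y}\ge\gamma(1-\gamma)y$ gives $\mathbb E\,e^{\xi_2}\le1$. Hence $\xi=\max\{0,\xi_1,\xi_2\}$ has $\mathbb E\,e^\xi\le3$. By the hypothesis,
$$\gamma q\,[(1+4\gamma)\mu_Y(h_\omega)-P(\omega)]\ge\gamma\theta[X(h^*)-qP^*]-\kappa-\ln\Pi-\xi .$$
Substitute $\gamma X(h^*)\ge\gamma(1-\gamma)q\mu_Y(h^*)-\xi$ and divide by $\gamma q$. ∎

### A.4 Proof of Lemma 3.4

Fix $x\in D$. Put $a(v)=(d_x-\rho(x,v))^+$ and $\bar a=\max_{f\in R}a(v_f)$. The balls of $x$ contribute $\bar a$ to the greedy part of $\mu(h_\omega)$. If $f(x)\notin R$, then $x$ keeps its center and gains at least $\bar a$.

If $f(x)\in R$, let $v=v_{f(x)}$. The contribution of $x$ to the claimed bound is
$$\bar a+\min\{a(v),\delta_x\}-\min\{d_v,\delta_x\}.$$
The triangle inequality gives $a(v)\le d_v$, so this is at most $\bar a$. If $\bar a>0$, then $x$ does gain $\bar a$. If $\bar a=0$, the contribution is $-\min\{d_v,\delta_x\}$. In that case $x$ can use $v$, at distance at most $d_x+d_v$, or $F\setminus R$, at distance $d_x+\delta_x$. ∎

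### A.5 Proof of Proposition 3.5

**Work outside the passes.** The cells, the values $\delta_x$, the regions $Y_i$ and the candidate costs need $O(\log n)$ multi-source Dijkstra runs. As in Mehlhorn (1988), $\sigma_f$ is the minimum of $d_x+\mathrm{length}(xy)+d_y$ over edges with $x\in V_f$ and $y\notin V_f$, and a minimizing edge identifies a nearest other center. All values $L(v)$ follow from sorting the $\delta_x$ in each cell and taking prefix sums.

**Work in a pass.** A truncated Dijkstra run lists the vertices that hit a sampled ball, in $O(\log n)$ time per incident edge. A greedy pass keeps the selection weights in a binary tree and updates them when a ball is first hit. A sweep scans the ball lists of the current cell. In both cases, each pair of a ball and a vertex hitting it is handled $O(1)$ times.

Since $\hat c_f\ge1/\epsilon_0$ and $c_f\le\hat c_f+|\text{noise}|$, we have $\mathbb E[c_f/\hat c_f]\le2$. Likewise $\hat c\ge s/\epsilon_0$ gives $\mathbb E[c/\hat c]\le2$.

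A vertex that hits a ball of $Y^f$ is at distance less than $\sigma_f/2$ from $f$, so it lies in $V_f$. The sweep of $f$ in step 4(d) samples at most $2\tau$ balls in expectation. These sweeps therefore take expected time $O(\tau m\log n)$ in total.

For the other $O(\log n)$ passes, it suffices to show that $\mathbb E\,y_i=O(\tau)$ for each fixed vertex $v$, where
$$y_i=q_i\,\mu\{b\in Y_i:v\text{ hits }b\}.$$
Each pass then takes expected time $O(\tau m\log n)=O(m\log^3n)$.

Condition on everything before greedy pass $i<I$, and put $B=\tau c/\hat c+\gamma^{-1}\ln n$. Let $N$ count the sampled balls of this pass that are hit by $v$ and remain in $Y_{i+1}$. At every step, the sampled reward of $v$ is at least $N$. The expected sampled reward of the chosen vertex is within $\gamma^{-1}\ln n$ of the maximum, because the choice has entropy at most $\ln n$. The chosen rewards sum to at most $|X|$, and $\mathbb E|X|\le2^i\tau c/\hat c$. As there are $2^i$ steps, $\mathbb E\,N\le B$.

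Let $y'=q_i\,\mu\{b\in Y_{i+1}:v\text{ hits }b\}$. Apply the Mecke equation and (3) to the sampled balls that are hit both by $v$ and by a choice of the pass. This gives
$$y_i-\mathbb E\,N\le e^{2\gamma}(y_i-\mathbb E\,y').$$
Hence $\mathbb E\,y'\le2\gamma y_i+B$. Since $q_{i+1}\le2q_i$, we get $\mathbb E\,y_{i+1}\le4\gamma y_i+2B$. As $y_0\le B$, induction gives $\mathbb E[y_i\mid\hat c]\le3B$ for all $i\le I$. Finally, $\mathbb E\,B=O(\tau)$. ∎

### A.6 Proof of Lemma 3.6

We have $g(S)\ge\sum_{x\in D:\,o(x)\in S}a_x$. After this substitution, it suffices to show that each demand $x$ contributes at least $d_x-5d_x^*-2e_x$ to the right side. Write $f=f(x)$ and $o=o(x)$. The demand contributes $a_x$ through $g(S)$ or through $H_{f(o)}$.

*Case 1: $f(o)\ne f$.* Then
$$\rho(x,f(o))\le d_x^*+\rho(o,f)\le2d_x^*+d_x,$$
so $\delta_x\le2d_x^*+e_x$. The negative contribution of $x$ is at most $2\delta_x$. Its total is at least $a_x-4d_x^*-2e_x$.

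*Case 2: $f(o)=f$.* Then $f$ is not empty. If $f$ is crowded, there is no negative contribution. If $f$ is matched, use $a_x\le d_o\le d_x+d_x^*$. The contribution is
$$a_x+\min\{a_x,\delta_x\}-\min\{d_o,\delta_x\}\ge2a_x-d_o\ge d_x-3d_x^* .$$
Both cases give the required bound. ∎

### A.7 Proof of Lemma 3.7

Let $N_0$ be the sum of the absolute values of the $2s$ noise variables in step 2. Then $\mathbb E\,e^{\epsilon_0N_0/2}=4^s$. So, except with probability $e^{-\lambda}$,
$$N_0\le3\mathcal E\qquad\text{and}\qquad\hat c\le c+4\mathcal E .\tag{4}$$
Here and in A.8, we condition on steps 1 and 2 and assume (4). Each use of Lemma 3.3 is conditional on the history before its pass. There are $O(n/\gamma)$ uses, and $\Pr[\xi>\lambda]\le3e^{-\lambda}$ for each. We assume $\xi\le\lambda$ in all of them.

**Removals.** If $Q$ lies in one class, then $cost((F\setminus Q)\cup A)\le cost(F\cup A)+z(Q)$. Let $M$ be a nonempty subset of a class, and let $j\in\{0,1,3,7,\dots\}$ with $j\le|M|$. Compare the centers removed in step 4(b) with the $j$ members of $M$ of smallest $z_f$. This gives
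$$g(A_j)\le\Gamma+\frac j{|M|}z(M)+3\mathcal E .\tag{5}$$

**Insertions.** Let $\ell=|S|$. Counting the points of $O$ gives
$$|F^0|+(k-s)=\ell-\#\{\text{crowded centers}\}\in[\ell/2,\ell].\tag{6}$$
The lemma is trivial if $\ell=0$. Otherwise fix $1\le j\le\lceil\gamma\ell\rceil$, and let $h^*$ be the indicator of the balls hit by $S$.

Suppose greedy pass $i$ supplies $j_i\ge1$ of the first $j$ choices, and truncate it after those steps. By Jensen's inequality,
$$\ln Z_t\ge\frac\gamma\ell\sum_{v\in S}X(h_{t,v})-\ln(n/\ell).$$
The function $\sum_{v\in S}h_{t,v}$ is at least $h^*$ at the first step, and at least $h^*-h_\omega$ at later steps. Since $(j_i-1)/\ell\le\gamma$, Lemma 3.3 applies with $\theta=j_i/\ell$, $P^*=0$, $\kappa=j_i\ln(n/\ell)$ and $\Pi=1$.

A pass with $i<I$ has error term at most $3\lambda\hat c/(\gamma\tau)$, and there are at most $2\lambda$ such passes. If pass $I$ is involved, then $2^I\le j\le n$, so $q_I=\epsilon_0$. Its error term is at most $2\mathcal E/\gamma$.

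The quantities $\mu_{Y_i}(h_\omega)$ sum to $g(A_j)$. We have $\mu_{Y_0}(h^*)=g(S)$. The later passes have $\mu_{Y_i}(h^*)\ge g(S)-g(A_j)$ and supply at most $j-1\le\gamma\ell$ choices. Summing over the passes gives
$$(1+5\gamma)\,g(A_j)\ge(1-\gamma)\frac j\ell\,g(S)-6\gamma^5\hat c-2\mathcal E/\gamma .\tag{7}$$

**Combining the two.** Consider a class $R$ with $\ell_R:=|F^0\cap R|\ge1$. Take the largest $j\in\{1,3,7,\dots\}$ with $j\le\lceil\gamma\ell_R\rceil$. Then $\ell_R/j\le2/\gamma$. Combine (7) with (5) for $M=F^0\cap R$, and multiply by $\ell_R/j$:
$$(1-6\gamma)\frac{\ell_R}\ell\,g(S)-z(F^0\cap R)\le O(\Psi).$$
If $k>s$, the same inequality holds with $k-s$ in place of $\ell_R$ and no $z$ term. Indeed, step 4(a) gives $g(A_j)\le\Gamma$ for the corresponding $j\le k-s$.

Add these at most $3/\gamma+1$ inequalities. By (6), $(1-6\gamma)g(S)/2-z(F^0)\le O(\Psi/\gamma)$. The lemma follows because $g(S)\le c$. ∎

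### A.8 Proof of Lemma 3.8

We may ignore the matched centers with $H_f\le L_f$. Call a remaining matched center *far* if $\rho(f,o_f)>\gamma\sigma_f$, and *near* otherwise. For a set $M$ of such centers, write
$$H(M)=\sum_{f\in M}H_f,\qquad L(M)=\sum_{f\in M}L_f,\qquad d(M)=\sum_{f\in M}\sum_{x\in D_f}d_x .$$
Then $L(M)\le H(M)\le2d(M)$. We prove that
$$H(M)-L(M)\le20\gamma\,d(M)+O(\Psi)\tag{8}$$
when $M$ is the set of far centers of a class $R$, and when it is the set of near centers of $R$. The sets $D_f$ are disjoint, so summing (8) proves the lemma. We may assume $M\neq\emptyset$ in (8).

**One sweep.** Consider $\mathrm{Sweep}(R',Y,q)$ and a possibly empty set $M'\subseteq R'$ of matched centers. Let $h^*$ be the indicator of the balls hit by $\{o_f:f\in M'\}$, plus the bonuses of these vertices. Then $h^*\le2$ and $\mu(h^*)\ge H(M')$. Also $\sum_{f\in M'}h_{f,o_f}\ge h^*-h_\omega$, since a ball loses its greedy reward only after the sweep has hit it.

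The option $f$ has weight $1$, reward $0$ and penalty $0$, so $\ln Z_f\ge0$. For $f\in M'$ it follows that
$$\ln Z_f\ge\gamma\ln Z_f\ge\gamma^2\big[X(h_{f,o_f})-q(1+4\gamma)L_f\big]-\ln(1/w).$$
Apply Lemma 3.3 with $\theta=\gamma$, $P^*=(1+4\gamma)L(M')$ and $\kappa=|M'|\ln(1/w)$. Here $\ln\Pi\le w\sum_{f\in R'}|V_f|$. Writing $\mathrm{val}=\mu_Y(h_\omega)-\sum_{f\in R'}L(v_f)$, we obtain
$$(1-\gamma)\mu_Y(h^*)-(1+4\gamma)L(M')\le\frac{1+4\gamma}\gamma\,\mathrm{val}+\frac{|M'|\ln(1/w)+w\sum_{f\in R'}|V_f|+2\xi}{\gamma^2q}.\tag{9}$$

**Far centers.** For far $f$ and $x\in V_f$, Lemma 3.1 gives $\min\{\rho(f,o_f),\delta_x\}\ge\gamma\delta_x$. Thus $z(M)\le L(M)/\gamma\le H(M)/\gamma$.

Let $i\le I$ be largest with $j:=2^i-1\le\gamma^2|M|$. Then $2^i\le|M|\le s$, so step 4(c) runs $\mathrm{Sweep}(R,Y_i,q_i)$. By (5),
$$g(A_j)\le\Gamma+\gamma H(M)+3\mathcal E .$$
Apply (9) to this sweep with $M'=M$. We have $\mu_{Y_i}(h^*)\ge H(M)-2g(A_j)$, and Lemma 3.4 gives $\mathrm{val}\le\Gamma$.

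If $q_i=\epsilon_0$, the last term of (9) is at most $2\mathcal E/\gamma^2$. Otherwise $2^i\ge\gamma^2|M|/2$, either by maximality of $i$ or because $2^I>n$. The last term is then at most
$$\frac{4|M|\lambda\,\hat c}{\gamma^2\tau2^i}\le8\gamma^2\hat c .$$
In both cases $H(M)-L(M)\le7\gamma H(M)+O(\Psi)$, which implies (8).

**Near centers.** Let $f$ be near. Suppose $x\in D_f$ has $a_x>0$ and $\rho(x,f)>\sigma_f/4$. Then
$$d_x>d_x^*\ge\sigma_f/4-\gamma\sigma_f\ge\sigma_f/5,\qquad\text{so}\qquad a_x\le\rho(f,o_f)\le5\gamma d_x .$$
Such a demand contributes at most $2a_x$ to $H_f$. Therefore, for $M'=\{f\}$,
$$\mu_{Y^f}(h^*)\ge H_f-10\gamma\,d(\{f\}).$$

Sum (9) over the sweeps of step 4(d) for $f\in R$, using $M'=M\cap\{f\}$. The regions $Y^f$ are disjoint, and each sweep's reward is pointwise at most the total reward of the combined outcome. By Lemma 3.4, the quantities $\mathrm{val}$ sum to at most $\Gamma$.

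These sweeps are independent, so their variables $\xi_f$ satisfy $\sum_f\xi_f\le s\ln3+\lambda$, except with probability $e^{-\lambda}$. The sweeps of rate $\epsilon_0$ thus have total error at most
$$\frac{s\ln(n/s)+s+2s\ln3+2\lambda}{\gamma^2\epsilon_0}=O(\mathcal E/\gamma^2).$$
Each other sweep has error at most $4\lambda\hat c_f/(\gamma^2\tau)\le4\gamma^4\hat c_f$. Hence
$$H(M)-L(M)\le5\gamma H(M)+10\gamma\,d(M)+O(\Psi),$$
which implies (8). ∎

### A.9 Proof of Theorem 3.9

By Lemma 3.1 and Markov's inequality, each partition in step 1 has $W\le4\gamma c$ with probability at least $1/2$. The loss $\sum_{x\in D}\delta_x$ differs from $W$ by a quantity that does not depend on the partition. So the selected partition has $W\le4\gamma c+O(\mathcal E)$, except with probability $2e^{-\lambda}$.

Lemmas 3.6–3.8 now give an absolute constant $K$ with
$$c-5OPT_k\le K\big(\gamma c+\Gamma/\gamma^2+\mathcal E/\gamma^3\big).$$
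Take $\gamma\le1/(2K)$ and $\alpha=5/(1-K\gamma)$. Then $c-\alpha\,OPT_k\le\Gamma/\gamma^3+\mathcal E/\gamma^4$, which rearranges to the claim. ∎

### A.10 Proof of Theorem 4.2

There are $O(\log n)$ label groups and $O(\log n)$ rounds, so Algorithm 1 is called $O(\log^2n)$ times. Proposition 3.5 gives the running time.

For $K_0$ large, a union bound shows that two things hold with probability at least $1-n^{-a}$. First, Theorem 3.9 holds in every call, for every $k\ge|F|$. Second, every label noise has magnitude at most $\lambda\sqrt{|F'|}/\epsilon_0$, so
$$cost(F')+\Lambda_{|F'|}/\epsilon\le u(F')\le cost(F')+3\Lambda_{|F'|}/\epsilon_0 .\tag{10}$$
The lower bound uses $\epsilon_0\le\epsilon$, and it also holds for the initial label. In particular, $cost(F_k)\le u_k$.

Let $k^\circ$ minimize $OPT_k+\Lambda_k/\epsilon$ over $1\le k\le n$.

**The case $k\le k^\circ$.** By (10), $u_{\min}\ge OPT_{k^\circ}+\Lambda_{k^\circ}/\epsilon\ge\Lambda_k/\epsilon$ in every round. Let $u$ and $u'$ be the values of $u_k$ before and after round $t$. Consider the call on the current $F_k$. By Theorem 3.9 and (10), it produces a candidate of size at most $k$ whose label is at most
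$$(1-\gamma^3)u+\gamma^3\alpha\,OPT_k+(3+1/\gamma)\frac{\Lambda_k}{\epsilon_t}\sqrt{\frac u{u_{\min}}}.$$
By the AM–GM inequality, the last term is at most
$$\gamma^4u+O\Big(\frac{\Lambda_k^2}{\epsilon_t^2u_{\min}}\Big)\le\gamma^4u+O\Big(e^{\gamma^3(T-t)/4}\,\frac{\Lambda_k}\epsilon\Big),$$
where constants now depend on $\gamma$.

If this candidate is discarded, its label exceeds $\bar u$, and the old $F_k$ is in the pool with a smaller label. Grouping raises $u_k$ by a factor of at most $1+\gamma^4$. With $p=\gamma^3(1-2\gamma)\ge\gamma^3/2$, we obtain
$$u'\le(1-p)u+(1+\gamma^4)\gamma^3\alpha\,OPT_k+O\big(e^{\gamma^3(T-t)/4}\Lambda_k/\epsilon\big).$$

Unroll this recurrence. The initial label contributes $(1-p)^T\bar u\le\bar u/n^2\le2\Lambda_k/\epsilon$. The error of round $t$ is multiplied by at most $e^{-\gamma^3(T-t)/2}$, so the errors form a convergent geometric series. At the end,
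$$u_k\le\frac{(1+\gamma^4)\alpha}{1-2\gamma}\,OPT_k+O(\Lambda_k/\epsilon)\le(5+\eta)\,OPT_k+O(\Lambda_k/\epsilon).$$

**The case $k>k^\circ$.** Here $u_k\le u_{k^\circ}$ and $\Lambda_{k^\circ}\le\Lambda_k$. The choice of $k^\circ$ gives $OPT_{k^\circ}\le OPT_k+\Lambda_k/\epsilon$. So the same bound holds.

Finally, use $\Lambda_k=O(k\log(en/k))$ and undo the scaling of distances. ∎

## B Extending the Algorithm to a Nested Initialization

A seeding rule such as $k$-median++ produces one sequence whose first $k$ points initialize the $k$-median problem. We obtain a private sequence of this kind from the nesting technique of Chrobak et al. (2008) and Lin et al. (2010).

**Corollary B.1.** *There is an $\epsilon$-DP algorithm with expected time $O(m\log^6n)$ that outputs an ordering $v_1,\dots,v_n$ of $U$ such that, with probability at least $1-n^{-a}$, for all $k$,*
$$cost(\{v_1,\dots,v_k\})\le8(5+\eta)\,OPT_k+O\big(\epsilon^{-1}\Delta k\log(en/k)\big).$$

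*Proof.* Run Algorithm 2, and let $u_{\min}$ be its least final label. For $i=0,1,\dots$, let $G_i$ be a smallest output set with label below $2^{i+1}u_{\min}$. Stop when $G_i$ is a singleton, which takes $O(\log n)$ steps.

Put $C_0=G_0$. Obtain $C_i\subseteq C_{i-1}$ by mapping each point of $G_i$ to a nearest point of $C_{i-1}$. Order $U$ so that every $C_i$ is a prefix. This is post-processing and takes $O(\log n)$ Dijkstra runs.

The triangle inequality gives $\rho(x,C_i)\le2\rho(x,G_i)+\rho(x,C_{i-1})$. By (10) and induction, $cost(C_i)\le2^{i+3}u_{\min}$. Given $k$, choose $i$ with $2^iu_{\min}\le u_k<2^{i+1}u_{\min}$. Then $|C_i|\le|G_i|\le k$, so the first $k$ vertices contain $C_i$ and cost at most $8u_k$. Theorem 4.2 completes the proof. ∎
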